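\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ints}[2]{[\![#1:#2]\!]}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Minimal continuous-time realizations of\\ discrete-time convex Bolza problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}.\quad
In this paper we ask whether a discrete-time convex Bolza problem with $n$ state variables can be obtained by sampling a continuous-time convex Bolza problem, and how many state variables the latter needs. We prove that $2n$ always suffice and that, for an open dense set of real-valued convex Lagrangians, $2n-1$ do not suffice even approximately. For $n=1$ we show that, up to approximation, the extra variable can be dispensed with exactly when the transition cost is submodular, which is a weak twist condition. This criterion fails for every $n\ge2$, where some analytic, strongly convex twist problems need more than $2n-\sqrt{2n}$ variables. The proofs rest on a duality result that turns the question into one about monotone paths of low-rank matrices. We finally compare the Linear-Quadratic regulator, which needs at most one extra variable when its state matrix is invertible, with problems with mixed constraints, which may need $n$.

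\medskip
\noindent{\bf Keywords}:\quad Convex Bolza problems, Discrete-time systems, Fundamental kernel, Twist maps, Mixed constraints.

\section{Introduction}
A discrete-time convex Bolza problem has the form
\[\text{Minimize }\sum_{t=\tau+1}^TL_t(x_{t-1},\Delta x_t)+g(x_T)\quad\text{over }\{x_t\}_{t=\tau}^T\subset\R^n\text{ with }x_\tau\text{ given},\]
where $\Delta x_t=x_t-x_{t-1}$ and the functions $L_t$ and $g$ are proper, convex and lower semicontinuous. Building on the duality theory of Rockafellar and Wets \cite{RocWet83}, Deride, Hermosilla and Solla \cite{DHS} proved that, under qualification conditions, the subgradients of its value function $\vartheta_\tau$ are carried by a discrete-time Hamiltonian system. In Euler-Lagrange form, this system reads
\begin{equation}\label{eq:EL}
(\Delta p_t,p_t)\in\partial L_t(x_{t-1},\Delta x_t).
\end{equation}
A stochastic version is given in \cite{ADH}. The model for both results is the continuous-time characteristic method of Rockafellar and Wolenski \cite{RW1}, which was extended to state constraints in \cite{HW}.

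Our goal is to decide whether the link between the two theories is more than an analogy. \emph{Is every discrete-time convex Bolza problem a continuous-time convex Bolza problem observed at integer times, and if so, with how many state variables?} Since $g$ is arbitrary, this is a question about a single step. Given the transition cost $E(x,y)=L(x,y-x)$, we look for a Lagrangian $\Lambda(s,z,\dot z)$ on $\R^d$, jointly convex in $(z,\dot z)$, whose minimal action between $x$ and $y$ is $E(x,y)$.

Questions of this kind have been studied without joint convexity. Moser \cite{Moser} showed that monotone twist maps of the annulus are time-one maps of Hamiltonians satisfying the Legendre condition, and Gol\'e \cite{Gole} proved a suspension theorem for a class of twist maps in higher dimension. These constructions do not give convexity in the state, on which the duality in \cite{RW1,DHS} depends. It is also known that a map of $\R^n$ can be generated by a flow after doubling the dimension \cite{ZGUA,KK}. This says little about our setting, because a map with convex graph is affine. As far as we know, the fully convex question has not been considered before.

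Our contributions are as follows. Call the \emph{order} of $E$ the least $d\ge n$ for which $E$ is a locally uniform limit of minimal actions of convex Lagrangians on $\R^d$. We first prove that the order is at most $2n$, with an exact realization, and that it equals $2n$ on an open dense set (Theorem \ref{thm:main}). The lower bound holds against all convex Lagrangians, with no growth, smoothness or qualification condition. We then ask when $n$ variables are enough. For $n=1$ this happens if and only if $E$ is submodular (Theorem \ref{thm:scalar}). This is a fully convex counterpart of Moser's theorem, close in spirit to Loewner's infinitesimal generation of totally positive matrices \cite{Loewner}. For $n\ge2$, in contrast, even a uniform twist condition is compatible with an order larger than $2n-\sqrt{2n}$ (Theorem \ref{thm:twist}).

Several of our tools come from other fields. The matrices behind the lower bounds are time-dependent versions of the slack matrices of Yannakakis \cite{Yan}. The scalar construction combines the fixed-energy harmonic functions of Abrams and Kenyon \cite{AK} with Tutte's embedding theorem \cite{Tutte,Floater} and Maxwell's lifting of planar frameworks in equilibrium \cite{Maxwell}.

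\subsection{Notation and essentials}
We write $\ints{p}{q}=\{p,\ldots,q\}$. The convex hull and the indicator function of a set $S$ are $\co S$ and $\delta_S$. An \emph{arc} is an absolutely continuous function on $[0,1]$. For $d\ge n$, the map $\Pi:\R^d\to\R^n$ keeps the first $n$ coordinates, so that $\Pi^\top p=(p,0)$. A function $E:\R^2\to\R$ is \emph{submodular} if
\begin{equation}\label{eq:submod}
E(x,y)+E(x',y')\le E(x,y')+E(x',y)\qquad\text{whenever }x<x',\ y<y'.
\end{equation}

We use three classical results.

\emph{Minimax theorem} \cite{Sion}. Let $\mathcal S$ and $\mathcal Q$ be nonempty convex subsets of topological vector spaces, with $\mathcal S$ compact. If $\Phi:\mathcal S\times\mathcal Q\to\R$ is continuous and affine in each variable, then $\inf_{\mathcal S}\sup_{\mathcal Q}\Phi=\sup_{\mathcal Q}\inf_{\mathcal S}\Phi$.

\emph{Tutte-Floater theorem} \cite[Theorem 4.1]{Floater}. Let $\Omega$ be a triangulated polygon and let $Z:\Omega\to\R^2$ be continuous and affine on each triangle. Suppose that the image of each interior vertex is a convex combination, with positive weights, of the images of its neighbors. Suppose also that $Z$ maps $\partial\Omega$ homeomorphically onto the boundary of a convex polygon, and that no interior edge joining two boundary vertices is mapped into that boundary. Then $Z$ is one-to-one.

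\emph{Hadamard's theorem}. A $C^1$ map of $\R^N$ into itself whose Jacobian matrix has a uniformly bounded inverse is a diffeomorphism of $\R^N$.

\section{Fully convex realizations}
A \emph{convex Lagrangian on $\R^d$} is a Lebesgue$\,\otimes\,$Borel measurable function $\Lambda:[0,1]\times\R^d\times\R^d\to\R\cup\{+\infty\}$ such that $\Lambda(s,\cdot,\cdot)$ is convex for every $s$. Its \emph{kernel} is the convex, extended-real-valued function
\[E_\Lambda(x,y):=\inf\left\{\int_0^1\Lambda(s,z(s),\dot z(s))\,ds\ \Big|\ z\text{ is an arc},\ \Pi z(0)=x,\ \Pi z(1)=y\right\},\]
where an integral is $+\infty$ when the positive part of the integrand is not integrable. For $d=n$ this is the fundamental kernel of \cite{RW2}, with time dependence allowed.

\begin{dfn}
We say that $\Lambda$ \emph{realizes} $E$ if $E_\Lambda=E$. Let $\cC$ be the space of real-valued convex functions on $\R^n\times\R^n$, with the topology of uniform convergence on compact sets. For $d\ge n$, let $\cC_d$ be the set of all $E\in\cC$ that are limits, uniformly on each compact set, of kernels of convex Lagrangians on $\R^d$. The \emph{order} of $E\in\cC$ is
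\[\ord(E):=\min\{d\ge n\mid E\in\cC_d\}.\]
\end{dfn}

The sets $\cC_d$ are closed, by a diagonal argument. They increase with $d$, since a Lagrangian may ignore a coordinate.

\begin{rem}\label{rem:concat}
Convex Lagrangians placed on consecutive time intervals form a single one, which an affine change of time brings back to $[0,1]$. Suppose that $\Lambda_t$ realizes the transition cost of $L_t$ on $\R^d$ for each $t$. Run $\Lambda_{\tau+1},\ldots,\Lambda_T$ in turn, each preceded by an interval with Lagrangian $\delta_{\{0\}}(\Pi\dot z)$. With terminal cost $g\circ\Pi$, the resulting problem has value function $\vartheta_\tau\circ\Pi$.

Note also that nothing is lost by leaving the auxiliary coordinates free at the endpoints. A convex cost or constraint on them at either end can be imposed on an extra interval where $\dot z=0$.
\end{rem}

\begin{rem}\label{rem:invariance}
Let $E\in\cC_d$, $\bar u=(\bar x,\bar y)$, $\alpha,r>0$ and $\ell(x,y)=p^1\cdot y-p^0\cdot x+\gamma$. Then $u\mapsto\alpha E(\bar u+ru)+\ell(u)$ belongs to $\cC_d$. Indeed, let $\bar z$ be the affine arc from $\Pi^\top\bar x$ to $\Pi^\top\bar y$, and $q$ the affine arc from $\Pi^\top p^0$ to $\Pi^\top p^1$. Replacing $\Lambda(s,z,w)$ by
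\[\alpha\Lambda(s,\bar z(s)+rz,\dot{\bar z}(s)+rw)+\dot q(s)\cdot z+q(s)\cdot w+\gamma\]
transforms its kernel in exactly this way.
\end{rem}

\subsection{Realization with $2n$ state variables}
The upper bound comes from an explicit formula.

\begin{prop}\label{prop:2n}
Let $L:\R^n\times\R^n\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. With $z=(\xi,\zeta)\in\R^n\times\R^n$, the convex Lagrangian
\[\Lambda(s,z,\dot z):=L\Big(\xi-(1-s)\dot\xi+(1-2s)\zeta+s(1-s)\dot\zeta,\ \dot\xi\Big)\]
realizes $E(x,y)=L(x,y-x)$.
\end{prop}
\begin{proof}
Take an arc with $\xi(0)=x$ and $\xi(1)=y$, and set $v=y-x$. The first argument of $L$ is the derivative of $s(1-s)\zeta-(1-s)\xi$, so its integral is $x$. The integral of the second argument is $v$. By Jensen's inequality the action is at least $L(x,v)$. Along the arc $z(s)=(x+sv,v)$ the two arguments are constantly $x$ and $v$, so this bound is attained.
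\end{proof}

\begin{rem}
This realization also interpolates the trajectories of \eqref{eq:EL}. Suppose that $(p^1-p^0,p^1)\in\partial L(x,v)$. By the chain rule, the arcs
\[z(s)=(x+sv,v),\qquad q(s)=\big((1-s)p^0+sp^1,\ s(1-s)(p^1-p^0)\big)\]
satisfy the Euler-Lagrange inclusion $(\dot q,q)\in\partial\Lambda(s,z,\dot z)$.
\end{rem}

\subsection{Interpolants and duality}
We now reduce the realization problem to one about finitely many arcs. By \emph{data} we mean finitely many points $u_i=(x_i,y_i)$ with heights $h_i\in\R$, together with finitely many affine functions
\[\ell_j(x,y)=p_j^1\cdot y-p_j^0\cdot x+\gamma_j.\]
Given the points, we set $K:=\co\{x_i\}\times\co\{y_i\}$.

\begin{dfn}
An \emph{interpolant in $\R^d$} of the data consists of arcs $z_i,q_j$ in $\R^d$ and integrable real functions $c_i,k_j$ such that, for all $i$ and $j$,
\begin{gather}
\Pi z_i(0)=x_i,\quad \Pi z_i(1)=y_i,\quad q_j(0)=\Pi^\top p_j^0,\quad q_j(1)=\Pi^\top p_j^1,\label{eq:I1}\\
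\int_0^1c_i\,ds=h_i,\qquad\int_0^1k_j\,ds=\gamma_j,\label{eq:I2}\\
c_i\ge\dot q_j\cdot z_i+q_j\cdot\dot z_i+k_j\quad\text{a.e. on }[0,1].\label{eq:I3}
\end{gather}
\end{dfn}

The next proposition is a form of weak duality.

\begin{prop}\label{prop:weak}
Given an interpolant in $\R^d$, the convex Lagrangian
\[\Lambda(s,z,w):=\max_j\{\dot q_j(s)\cdot z+q_j(s)\cdot w+k_j(s)\}\]
satisfies $E_\Lambda\ge\ell_j$ on $\R^n\times\R^n$ and $E_\Lambda(u_i)\le h_i$, for all $i$ and $j$.
\end{prop}
\begin{proof}
Along any arc admissible for $E_\Lambda(x,y)$, the $j$-th term of the maximum has integral $\ell_j(x,y)$. Along $z_i$, the Lagrangian is at most $c_i$.
\end{proof}

The converse holds as soon as the inequalities are strict, with no qualification condition.

\begin{prop}\label{prop:strong}
Suppose that a convex Lagrangian on $\R^d$ satisfies $E_\Lambda(u_i)<h_i$ and $\inf_K(E_\Lambda-\ell_j)>0$ for all $i$ and $j$. Then the data have an interpolant in $\R^d$.
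\end{prop}
\begin{proof}
For each $i$, choose an arc $z_i$ admissible for $E_\Lambda(u_i)$ with action less than $h_i$, and an integrable $c_i\ge\Lambda(\cdot,z_i,\dot z_i)$ with integral $h_i$. We construct $q_j$ and $k_j$ for a fixed $j$.

Let $\mathcal S$ be the set of measurable families $\lambda=(\lambda_i)$ on $[0,1]$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. It is convex and weak$^*$ compact in $L^\infty$. Let $\mathcal Q$ be the set of $C^1$ arcs from $\Pi^\top p_j^0$ to $\Pi^\top p_j^1$. Put $(z_\lambda,w_\lambda,c_\lambda):=\sum_i\lambda_i(z_i,\dot z_i,c_i)$ and
\[\Phi(\lambda,q):=\int_0^1(c_\lambda-\dot q\cdot z_\lambda-q\cdot w_\lambda)\,ds.\]

If $w_\lambda$ is not the distributional derivative of $z_\lambda$ on $(0,1)$, adding multiples of a test function to $q$ shows that $\sup_q\Phi(\lambda,q)=+\infty$. Otherwise $z_\lambda$ agrees a.e. with an arc $z$ such that $\dot z=w_\lambda$. The distance from $z(s)$ to $\co\{z_i(s)\}$ is continuous and vanishes a.e., so it vanishes at $s=0$ and $s=1$. Thus $(x,y):=(\Pi z(0),\Pi z(1))$ lies in $K$. By convexity $\Lambda(\cdot,z,\dot z)\le c_\lambda$ a.e., and hence, for every $q\in\mathcal Q$,
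\[\Phi(\lambda,q)=\int_0^1c_\lambda\,ds-p_j^1\cdot y+p_j^0\cdot x\ \ge\ \gamma_j+\inf_K(E_\Lambda-\ell_j).\]

It follows that $\inf_\lambda\sup_q\Phi>\gamma_j$. The minimax theorem gives $q_j\in\mathcal Q$ with
\[\gamma_j<\inf_{\lambda\in\mathcal S}\Phi(\lambda,q_j)=\int_0^1\kappa\,ds,\qquad\text{where }\kappa:=\min_i\{c_i-\dot q_j\cdot z_i-q_j\cdot\dot z_i\}.\]
The function $k_j:=\kappa+\gamma_j-\int_0^1\kappa\,ds$ satisfies \eqref{eq:I2} and \eqref{eq:I3}.
\end{proof}

To each interpolant we attach the \emph{slacks}
\[D_{ij}(s):=\int_0^s(c_i-k_j)\,ds'+p_j^0\cdot x_i-q_j(s)\cdot z_i(s).\]
By \eqref{eq:I1}--\eqref{eq:I3}, they are continuous and nondecreasing, with
\begin{equation}\label{eq:slack}
D_{ij}(0)=0,\qquad D_{ij}(1)=h_i-\ell_j(u_i).
\end{equation}
The integrals cancel in double differences, so at every time
\begin{equation}\label{eq:double}
(q_j-q_{j'})\cdot(z_i-z_{i'})=(p_j^0-p_{j'}^0)\cdot(x_i-x_{i'})-D_{ij}-D_{i'j'}+D_{ij'}+D_{i'j}.
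\end{equation}
For fixed $i'$ and $j'$, the left-hand side is a matrix of rank at most $d$. This is the source of our lower bounds.

\section{The order of a discrete-time problem}

\subsection{The generic order is $2n$}
Let $m=2n$. Let $A$ and $B$ be $m\times n$ matrices with rows $a_j$ and $b_j$, such that $[A\ B]$ is invertible. Set $\ell_0=0$ and $u_0=0$. For $i,j\in\ints{1}{m}$, define $\ell_j$ and $u_i=(x_i,y_i)$ by
\begin{equation}\label{eq:data}
\ell_j(x,y)=b_j\cdot y-a_j\cdot x,\qquad \ell_i(u_i)=-1,\qquad\ell_j(u_i)=0\ \text{ if }j\ne i.
\end{equation}
For $\theta\in[0,1]^m$, let $W(\theta)$ be the $m\times m$ matrix with rows $\big((1-\theta_j)a_j,\ \theta_jb_j\big)$. We consider the following condition on $(A,B)$:
\begin{align}\tag{R$_d$}\label{hyp:R}
\begin{cases}
\text{if }\theta\in[0,1]^m\text{ and }\rank W(\theta)\le d,\text{ then more than $n$ coordinates}\\
\text{of $\theta$ equal $0$, or more than $n$ coordinates of $\theta$ equal $1$.}
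\end{cases}
\end{align}

\begin{prop}\label{prop:rank}
Under \eqref{hyp:R} there is $\varepsilon>0$ with the following property. If a function $E$ satisfies
\begin{equation}\label{eq:near}
E(u_i)<\varepsilon\quad\text{and}\quad\inf_K(E-\ell_j)>-\varepsilon,\qquad\forall i,j\in\ints{0}{m},
\end{equation}
then $E$ is not the kernel of a convex Lagrangian on $\R^d$, and $E\notin\cC_d$.
\end{prop}
\begin{proof}
Condition \eqref{eq:near} is stable under small uniform perturbations on $K$, so it suffices to treat kernels. Suppose that for every $\varepsilon>0$ some kernel on $\R^d$ satisfies \eqref{eq:near}. Proposition \ref{prop:strong} gives an interpolant in $\R^d$ for the heights $h_i=\varepsilon$ and the affine functions $\ell_j-\varepsilon$.

By \eqref{eq:slack}, each of $D_{11},\ldots,D_{mm}$ goes from $0$ to $1+2\varepsilon$, while all other slacks stay in $[0,2\varepsilon]$. By continuity, there is a time $s_\varepsilon$ at which the $n$-th smallest of $D_{11},\ldots,D_{mm}$ equals $1/2$. Along a sequence $\varepsilon\to0$ we have $D_{jj}(s_\varepsilon)\to\theta_j$, where $\theta\in[0,1]^m$ has $n$-th smallest coordinate $1/2$. In particular, fewer than $n$ coordinates of $\theta$ equal $0$, and at most $n$ equal $1$.

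Apply \eqref{eq:double} at time $s_\varepsilon$ with $i'=j'=0$. For $i,j\in\ints{1}{m}$ we obtain
\[(q_j-q_0)\cdot(z_i-z_0)\ \longrightarrow\ a_j\cdot x_i+\theta_j\ell_j(u_i)=(1-\theta_j)\,a_j\cdot x_i+\theta_j\,b_j\cdot y_i.\]
The limit is the $(j,i)$ entry of $W(\theta)U$, where $U$ is the invertible matrix with columns $u_1,\ldots,u_m$. A limit of matrices of rank at most $d$ has rank at most $d$. Hence $\rank W(\theta)\le d$, which contradicts \eqref{hyp:R}.
\end{proof}

We identify $x\in\R^n$ with the polynomial $x(t)$ of degree less than $n$ whose coefficients are the coordinates of $x$. Our main result is the following.

\begin{thm}\label{thm:main}
Every $E\in\cC$ has order at most $2n$. The functions of order exactly $2n$ form an open dense subset of $\cC$, which contains
\[E_\star(x,y):=\max\Big\{0,\ \max_{j\in\ints{1}{2n}}\big[(-1)^jy(j)-x(j)\big]\Big\}.\]
\end{thm}
\begin{proof}
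The upper bound is Proposition \ref{prop:2n}. The set in question is $\cC\setminus\cC_{2n-1}$, so it is open.

Take $a_j=(1,j,\ldots,j^{n-1})$ and $b_j=(-1)^ja_j$. Suppose that $\theta\in[0,1]^m$ and that $(\xi,\eta)\ne0$ is in the null space of $W(\theta)$, that is,
\[(1-\theta_j)\,\xi(j)+\theta_j(-1)^j\eta(j)=0,\qquad\forall j\in\ints{1}{2n}.\]
Then $(-1)^j\xi(j)\eta(j)\le0$ for all $j$. The polynomial $\xi\eta$ has degree at most $2n-2$, so its finite difference of order $2n-1$ vanishes:
\[\sum_{j=1}^{2n}\binom{2n-1}{j-1}(-1)^j\xi(j)\eta(j)=0.\]
All the terms are therefore zero. Thus $\xi\eta$ has $2n$ roots, and so $\xi=0$ or $\eta=0$. If $\xi=0$, then $\eta$ has at most $n-1$ roots, and $\theta_j=0$ for at least $n+1$ indices. If $\eta=0$, then in the same way $\theta_j=1$ for at least $n+1$ indices. The choice $\theta_j\equiv1/2$ shows that $[A\ B]$ is invertible, and we have verified \eqref{hyp:R} for $d=2n-1$. Since $E_\star=\max_{0\le j\le m}\ell_j$ satisfies \eqref{eq:near} for every $\varepsilon>0$, its order is $2n$.

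To prove density, take $E\in\cC$ and an affine $\ell\le E$ with $\ell(0)=E(0)$. The functions
\[E_\rho:=\max\{E-\rho,\ell\}+\rho E_\star,\qquad\rho>0,\]
converge to $E$ in $\cC$ as $\rho\to0$. Near the origin $E_\rho=\ell+\rho E_\star$. Since $E_\star$ is positively homogeneous, the functions $u\mapsto(E_\rho-\ell)(ru)/(r\rho)$ converge to $E_\star$ in $\cC$ as $r\to0^+$. If $E_\rho$ were in $\cC_{2n-1}$, then so would be $E_\star$, by Remark \ref{rem:invariance} and closedness. Hence $\ord(E_\rho)=2n$.
\end{proof}

\subsection{Scalar problems}
When $n=1$ the order can be determined for every $E$. The main step is an exact realization of piecewise affine costs.

\begin{prop}\label{prop:PL}
Let $\Omega\subset\R^2$ be a compact convex polygon. Let $F:\Omega\to\R$ be a convex function whose maximal regions of affinity form a finite triangulation of $\Omega$, all of whose edges have finite positive slope. Then there is a real-valued, continuous, convex Lagrangian on $\R$ such that $E_\Lambda=F$ on $\Omega$.
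\end{prop}
\begin{proof}
We take as data the vertices $u_i=(x_i,y_i)$, the heights $h_i=F(u_i)$ and, for each triangle $j$, the affine function $\ell_j$ that agrees with $F$ on it. It suffices to find an interpolant in $\R$ that is smooth in $s$. Indeed, Proposition \ref{prop:weak} then gives $E_\Lambda\ge\max_j\ell_j=F$ on $\Omega$. It also gives $E_\Lambda\le F$ at the vertices, and hence on every triangle by convexity.

Orient each edge so that $x$ and $y$ increase along it. If an edge $e$ goes from $i$ to $i'$, write $[z]_e=z_{i'}-z_i$ for a function $z$ on vertices. If $e$ is interior, with triangle $j$ on its right and $j'$ on its left, write $[q]_e=q_{j'}-q_j$ for a function $q$ on triangles. Call a function on interior edges \emph{balanced} if, at each interior vertex, its sums over the incoming and over the outgoing edges agree. Since $\Omega$ is a disc, the balanced functions are exactly those of the form $e\mapsto[q]_e$, and $q$ is unique up to a constant.

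\emph{Step 1: the edge energies.} When an interior edge $e$ is crossed from right to left, $\nabla F$ jumps by a positive multiple of the left normal:
\[(-[p^0]_e,[p^1]_e)=\omega_e\,(-[y]_e,[x]_e),\qquad\omega_e>0.\]
Consequently,
\begin{equation}\label{eq:energy}
\sigma_e:=[x]_e[p^0]_e=[y]_e[p^1]_e>0.
\end{equation}
We shall move from $(x,p^0)$ to $(y,p^1)$ keeping these products fixed.

\emph{Step 2: the arcs.} We use the variational principle of \cite[Theorem 2]{AK}. For $s\in[0,1]$, let $P_s$ be the set of functions $z$ on vertices such that $[z]_e>0$ for all edges and
\[z_i=(1-s)x_i+sy_i\quad\text{at all boundary vertices}.\]
This set is convex, relatively open, and contains $(1-s)x+sy$. Every interior vertex has an incoming and an outgoing edge, and there are no oriented cycles. Thus every interior vertex lies on an oriented path between boundary vertices, and $P_s$ is bounded.

The function $\sum_{e\text{ interior}}\sigma_e\log[z]_e$ tends to $-\infty$ at the relative boundary of $P_s$, and its Hessian with respect to the interior values is negative definite. It therefore has exactly one critical point $z(s)\in P_s$, which is smooth in $s$ by the implicit function theorem. Criticality means that $e\mapsto\sigma_e/[z(s)]_e$ is balanced. By \eqref{eq:energy} and uniqueness, $z(0)=x$ and $z(1)=y$.

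Fix a triangle $j_0$, and define smooth arcs $q_j$ by
\[[q(s)]_e=\frac{\sigma_e}{[z(s)]_e},\qquad q_{j_0}(s)=(1-s)p_{j_0}^0+sp_{j_0}^1.\]
By \eqref{eq:energy} again, $q(0)=p^0$ and $q(1)=p^1$. This proves \eqref{eq:I1}.

\emph{Step 3: a triangulation in the state-velocity plane.} Fix $s$ and put $\mu_e=\sigma_e/[z]_e^2>0$. The definition of $q$ and its derivative in $s$ give
\begin{equation}\label{eq:jump}
([\dot q]_e,[q]_e)=\mu_e\,(-[\dot z]_e,[z]_e).
\end{equation}
In particular, both $\mu_e[z]_e$ and $\mu_e[\dot z]_e$ are balanced. Setting $Z_i=(z_i,\dot z_i)$, this says that at every interior vertex $i$,
\[\sum_{e=\{i,i'\}}\mu_e\,(Z_{i'}-Z_i)=0.\]
Extend $u_i\mapsto Z_i$ to a map $Z:\Omega\to\R^2$ that is affine on each triangle. At the boundary vertices, and hence on every edge joining two of them, $Z$ agrees with the linear map
\[M_s(x,y)=\big((1-s)x+sy,\ y-x\big),\qquad\det M_s=1.\]
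The Tutte-Floater theorem applies, so $Z$ is one-to-one. As it agrees with $M_s$ on $\partial\Omega$, it is an orientation-preserving homeomorphism onto $M_s\Omega$. The images of the triangles thus triangulate the convex polygon $M_s\Omega$, with left and right preserved.

\emph{Step 4: the lifting.} Consider the vector field equal to $(\dot q_j,q_j)$ on the image of triangle $j$. By \eqref{eq:jump}, when an interior edge is crossed from right to left, this field jumps by a positive multiple of the left normal. Since the jumps are normal, the field is the gradient of a continuous piecewise affine function $G_s$ on $M_s\Omega$. Since the multiples are positive, $G_s$ is convex across each edge, and hence convex.

On the image of triangle $j$, write $G_s(z,w)=\dot q_jz+q_jw+k_j(s)$. We fix the additive constant by $k_{j_0}(s)=\gamma_{j_0}$, and we set $c_i(s)=G_s(Z_i)$. By convexity \eqref{eq:I3} holds, with equality whenever $i$ is a vertex of $j$. The incidence graph of vertices and triangles is connected, so these equalities show that all $c_i$ and $k_j$ are smooth. Integrating them gives
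\[\int_0^1c_i\,ds-\int_0^1k_j\,ds=p_j^1y_i-p_j^0x_i=h_i-\gamma_j\qquad\text{if $i$ is a vertex of $j$}.\]
Starting from $j_0$ and using connectedness once more, we obtain \eqref{eq:I2}.
\end{proof}

\begin{thm}\label{thm:scalar}
Let $n=1$ and $E\in\cC$. Then $\ord(E)=1$ if $E$ is submodular, and $\ord(E)=2$ otherwise.
\end{thm}
\begin{proof}
Let $x<x'$ and $y<y'$. A scalar arc from $x$ to $y'$ must meet any arc from $x'$ to $y$. Exchanging their tails at a meeting time gives arcs from $x$ to $y$ and from $x'$ to $y'$ with the same total action. Hence a kernel on $\R$ satisfies \eqref{eq:submod} whenever its four values are finite, and every $E\in\cC_1$ is submodular.

Conversely, let $E$ be submodular and let $R>0$. It is enough to approximate $E$ uniformly on $[-R,R]^2$ by functions as in Proposition \ref{prop:PL}. After adding a small positive multiple of $(y-x)^2$, we may assume that \eqref{eq:submod} is strict. Take a fine square grid $\{u_i\}$ on $[-2R,2R]^2$, including its corners. Choose heights $h_i$ close to $E(u_i)$ that still satisfy \eqref{eq:submod} strictly, and such that no four points $(u_i,h_i)$ lie on the graph of an affine function.

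Let $F_0$ be the largest convex function on the square with $F_0(u_i)\le h_i$ for all $i$. It is uniformly close to $E$, because $E$ is convex and Lipschitz on the square. Its maximal regions of affinity form a triangulation, whose vertices are grid points with $F_0(u_i)=h_i$.

No edge has negative slope. Indeed, suppose that an edge joins $(x,y')$ to $(x',y)$, with $x<x'$ and $y<y'$. At its midpoint, $F_0$ equals the mean of the heights at its endpoints. But this is also the midpoint of the grid points $(x,y)$ and $(x',y')$, whose mean height is strictly smaller. This contradicts the convexity of $F_0$.

Finally, let $N_\rho(x,y)=(x+\rho y,\,y+\rho x)$ with $\rho>0$ small, and put $F=F_0\circ N_\rho^{-1}$. All its edges have finite positive slope. Its domain is a parallelogram containing $[-R,R]^2$, and $F\to F_0$ uniformly on $[-R,R]^2$ as $\rho\to0$. This is the required approximation.
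\end{proof}

\subsection{The twist condition in higher dimension}
For a $C^2$ function on $\R^2$, submodularity means $-\partial^2_{xy}E\ge0$. A version of this condition is necessary in every dimension.

\begin{prop}\label{prop:det}
If $E\in\cC_n$ is of class $C^2$, then $\det(-\nabla^2_{xy}E)\ge0$ everywhere.
\end{prop}
\begin{proof}
By Remark \ref{rem:invariance} and closedness, $\cC_n$ contains the second-order term
\[Q(x,y)=\tfrac12x\cdot Mx-x\cdot Gy+\tfrac12y\cdot Ny\]
of the Taylor expansion of $E$ at any given point. Suppose that $\det G<0$. Since $M$ is positive semidefinite, $S:=G^{-1}(I+M)$ also has negative determinant. Moreover, $-\nabla_xQ(x,Sx)=x$.

Triangulate the boundary $\Sigma$ of $[-1,1]^n$ finely. For each vertex $x_i$, take two data points, $u_i=(x_i,Sx_i)$ and $u_{-i}=-u_i$. At each data point, take the height $Q+\varepsilon$ and the tangent function of $Q$ lowered by $\varepsilon$. Thus $p_{\pm i}^0=\pm x_i$. Since $Q\in\cC_n$, Proposition \ref{prop:strong} gives an interpolant in $\R^n$, and \eqref{eq:slack} gives $0\le D_{ij}\le Q(u_i-u_j)+2\varepsilon$. If $x_i$ and $x_j$ are vertices of a common simplex, then \eqref{eq:double} yields, at all times,
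\[(q_j-q_{-j})\cdot(z_i-z_{-i})\ge4x_i\cdot x_j-2Q(u_i-u_j)-4\varepsilon>0,\]
provided that the mesh and $\varepsilon$ are small enough.

Consider the piecewise affine map $\Sigma\to\R^n$ that sends $x_i$ to $z_i(s)-z_{-i}(s)$. It takes each simplex into an open half-space that omits $0$. As $s$ varies, it is therefore a homotopy in $\R^n\setminus\{0\}$ from $x\mapsto2x$ to $x\mapsto2Sx$. These maps have degrees $1$ and $-1$, which is a contradiction.
\end{proof}

For $n\ge2$ the converse fails, even in the most regular situation.

\begin{thm}\label{thm:twist}
Let $n\ge2$. There is a real-analytic $E\in\cC$ with the following properties.
\begin{enumerate}
\item Its Hessian lies between two fixed positive multiples of the identity, and $\inf\det(-\nabla_{xy}^2E)>0$.
\item For $L(x,v)=E(x,x+v)$, relation \eqref{eq:EL} defines a diffeomorphism $(x_{t-1},p_{t-1})\mapsto(x_t,p_t)$ of $\R^{2n}$.
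\item $\ord(E)>2n-\sqrt{2n}$. In particular, $\ord(E)>n$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $c=\lceil\sqrt{2n}\,\rceil$ and $d=2n-c$, so that $d\ge n$. We first show that \eqref{hyp:R} holds for almost every $(A,B)$. We may assume that $[A\ B]$ and all $n\times n$ submatrices of $A$ and of $B$ are invertible.

Fix a partition $J_0\cup J_1\cup J$ of $\ints{1}{m}$ with $|J_0|,|J_1|\le n$, and fix the rows of $A$ and $B$ outside $J$. Consider the vectors $\theta$ that equal $0$ on $J_0$, equal $1$ on $J_1$, and lie in $(0,1)$ on $J$. There are finitely many partitions. By Fubini's theorem, it suffices to prove that, for almost every choice of the rows in $J$, all these $\theta$ satisfy $\dim\ker W(\theta)<c$.

In the system $W(\theta)(\xi,\eta)=0$, the equations in $J_0$ and $J_1$ confine $\xi$ and $\eta$ to fixed subspaces of dimensions $n-|J_0|$ and $n-|J_1|$. These dimensions add up to $r:=|J|$, so we may assume that $r\ge c$. Choose bases of the two subspaces and divide equation $j\in J$ by $1-\theta_j$. The remaining system has the $r\times r$ matrix
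\[[C'\ \ \Theta C''],\qquad\Theta=\diag\Big(\frac{\theta_j}{1-\theta_j}\Big)_{j\in J}.\]
Here $[C'\ C'']$ is the image of the rows in $J$ under a linear map onto $\R^{r\times r}$. Multiplying $\Theta$ by a positive scalar does not change the rank, so we may take its first entry to be $1$. This leaves $r-1$ parameters.

The $r\times r$ matrices of corank at least $c$ form a finite union of manifolds of codimension at least $c^2$. The exceptional matrices $[C'\ C'']$ are obtained from them by applying $\Theta^{-1}$ to the second block. They therefore lie in a finite union of smooth images of manifolds of dimension at most $r^2-c^2+r-1$. This is less than $r^2$, because $r\le2n\le c^2$. The exceptional set is thus null, as claimed.

Write $A_I$ for the submatrix of $A$ with rows in $I$. The pairs with
\[\det A_I\det B_I>0\qquad\text{whenever }|I|=n\]
form a nonempty open set, as one sees by taking $B=A$ generic. Choose such a pair that has $[A\ B]$ invertible and satisfies \eqref{hyp:R}. With $\ell_j$ as in \eqref{eq:data}, set
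\[E:=\sum_{j=1}^m\phi\circ\ell_j,\qquad\phi(t):=\rho\log(1+e^{t/\rho})+\rho t^2.\]
We have $\phi(t)\ge\max\{0,t\}$ on $\R$ and $\phi<2\rho$ on $[-1,0]$. Hence \eqref{eq:near} holds for small $\rho>0$, and Proposition \ref{prop:rank} gives
\[\ord(E)\ge2n-c+1>2n-\sqrt{2n}.\]

The bounds on the Hessian follow from $2\rho\le\phi''\le2\rho+1/(4\rho)$ and the invertibility of $[A\ B]$. By the Cauchy-Binet formula,
\[\det(-\nabla^2_{xy}E)=\det\big(A^\top\diag(\phi''\circ\ell_j)B\big)=\sum_{|I|=n}\det A_I\det B_I\prod_{j\in I}\phi''\circ\ell_j,\]
which is bounded below by a positive constant.

Finally, with $(x,y)=(x_{t-1},x_t)$, relation \eqref{eq:EL} reads $p_{t-1}=-\nabla_xE(x,y)$ and $p_t=\nabla_yE(x,y)$. By property 1 and Hadamard's theorem, both $(x,y)\mapsto(x,-\nabla_xE)$ and $(x,y)\mapsto(y,\nabla_yE)$ are diffeomorphisms. This proves property 2.
\end{proof}

\begin{rem}
A small time step does not remove the obstruction. Let $C$ be an $m\times n$ matrix, and consider the continuous-time Lagrangian $\Lambda_0(x,v)=\sum_{j}\max\{0,(Bv+Cx)_j\}$ on $\R^n$, with $n\ge2$. Its Euler discretization $h\Lambda_0(x,(y-x)/h)$ equals $\sum_j\max\{0,\ell_j\}$ with $A=B-hC$. By the proof above, for almost every $(B,C)$ this function has order greater than $2n-\sqrt{2n}$ for all rational $h>0$.
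\end{rem}

\section{Examples}
The two control models treated in \cite[Section 4]{DHS} turn out to behave very differently.

\subsection{Linear-Quadratic problems with separate constraints}
Consider one step of the system $\Delta x_{t+1}=A_tx_t+B_t\nu_t+\varphi_t$, with constraints $x_t\in\mathcal X_t$ and $\nu_t\in\mathcal U_t$, and with positive semidefinite cost matrices $Q_t$ and $R_t$. The transition cost is
\begin{equation}\label{eq:LQ}
E(x,y)=\phi(x)+\psi(y-Fx),\qquad F=I+A_t,
\end{equation}
where
\[\phi(x)=\tfrac12x\cdot Q_tx+\delta_{\mathcal X_t}(x),\qquad\psi(w)=\inf\{\tfrac12\nu\cdot R_t\nu\mid\nu\in\mathcal U_t,\ B_t\nu+\varphi_t=w\}.\]
Under the hypotheses of \cite[Section 4.1]{DHS}, both functions are proper, convex and lower semicontinuous.

\begin{prop}
Let $E$ have the form \eqref{eq:LQ}, with $\phi$ and $\psi$ proper, convex and lower semicontinuous.
\begin{enumerate}
\item $E$ is realized on $\R^n$ if $\det F>0$, and on $\R^{n+1}$ if $\det F<0$.
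\item Suppose that $\phi$ and $\psi$ are real-valued and $C^2$, with $\nabla^2\psi$ positive definite. Then $\ord(E)=n$ if $\det F\ge0$, and $\ord(E)=n+1$ otherwise.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\widehat F=F$ if $\det F>0$, and $\widehat F=\diag(F,-1)$ if $\det F<0$. There is a smooth path $Y(s)$ of invertible matrices from the identity to $\widehat F$. As in Remark \ref{rem:concat}, run the Lagrangians
\[\phi(\Pi z)+\delta_{\{0\}}(\dot z),\qquad\delta_{\{0\}}(\dot z-\dot YY^{-1}z),\qquad\psi(\Pi\dot z)\]
for one unit of time each. The first charges $\phi(x)$, and the second carries $\Pi z$ from $x$ to $Fx$. By Jensen's inequality, the third has minimal action $\psi(y-Fx)$. This proves the first assertion.

For the second, a singular $F$ is a limit of matrices with positive determinant, and $\cC_n$ is closed. If $\det F<0$, then $-\nabla_{xy}^2E=F^\top\nabla^2\psi$ has negative determinant, and Proposition \ref{prop:det} applies.
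\end{proof}

\subsection{Problems with mixed constraints}
Let $\ell_j$ and $(x_i,y_i)$ be the data \eqref{eq:data} associated with $E_\star$. Consider the system $\Delta x_{t+1}=\nu_t$, with zero running cost and with the constraints
\[\max_{j\in\ints{1}{2n}}\ell_j(x_t,x_t+\nu_t)\le0,\qquad\nu_t\in\mathcal U,\]
where $\mathcal U$ is a closed ball containing all the vectors $y_i-x_i$. This is a linear-convex problem with mixed constraints in the sense of \cite[Section 4.2]{DHS}.

\begin{prop}
The transition cost of this problem is realized on $\R^{2n}$, and on no $\R^d$ with $d<2n$.
\end{prop}
\begin{proof}
The cost is the indicator function of a closed convex set that contains every $u_i$ and on which every $\ell_j$ is nonpositive. It satisfies \eqref{eq:near} for all $\varepsilon>0$. The conclusion follows from Propositions \ref{prop:2n} and \ref{prop:rank}.
\end{proof}

In particular, the feasible transitions of this problem are not the reachability relation of any differential inclusion with convex graph in fewer than $2n$ variables.

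\section{Conclusion}
Every discrete-time convex Bolza problem, together with its Hamiltonian trajectories, is the sampling of a continuous-time convex problem. The price is a doubling of the state, and generically nothing less will do. In dimension one, submodularity decides exactly when the doubling can be avoided up to approximation. In higher dimension the twist condition does not.

We have not determined the largest possible order under the twist condition. For $n\ge2$, our results show only that it is greater than $2n-\sqrt{2n}$ and at most $2n$. We also leave open whether every submodular $E$ in Theorem \ref{thm:scalar} has an exact scalar realization.

\begin{thebibliography}{99}

\bibitem{AK}
A.~Abrams and R.~Kenyon.
\newblock Fixed-energy harmonic functions.
\newblock {\em Discrete Analysis}, 2017. arXiv:1505.05785.

\bibitem{ADH}
S.~\'Alvarez, J.~Deride, and C.~Hermosilla.
\newblock On the value function of convex {B}olza problems governed by stochastic difference equations.
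\newblock arXiv:2601.05207, 2026.

\bibitem{DHS}
J.~Deride, C.~Hermosilla, and M.~Solla.
\newblock Subgradient evolution of value functions in discrete-time optimal control.
\newblock arXiv preprint, February 2024.

\bibitem{Floater}
M.~S. Floater.
\newblock One-to-one piecewise linear mappings over triangulations.
\newblock {\em Mathematics of Computation}, 72(242):685--696, 2003.

\bibitem{Gole}
C.~Gol\'e.
\newblock Optical {H}amiltonians and symplectic twist maps.
\newblock {\em Physica D}, 71(1--2):185--195, 1994.

\bibitem{HW}
C.~Hermosilla and P.~Wolenski.
\newblock A characteristic method for fully convex {B}olza problems over arcs of bounded variation.
\newblock {\em SIAM Journal on Control and Optimization}, 57(4):2873--2901, 2019.

\bibitem{KK}
C.~Kuehn and S.-V. Kuntz.
\newblock Embedding capabilities of neural {ODE}s.
\newblock arXiv:2308.01213, 2023.

\bibitem{Loewner}
C.~Loewner.
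\newblock On totally positive matrices.
\newblock {\em Mathematische Zeitschrift}, 63:338--340, 1955.

\bibitem{Maxwell}
J.~C. Maxwell.
\newblock On reciprocal figures and diagrams of forces.
\newblock {\em Philosophical Magazine}, 27:250--261, 1864.

\bibitem{Moser}
J.~Moser.
\newblock Monotone twist mappings and the calculus of variations.
\newblock {\em Ergodic Theory and Dynamical Systems}, 6:401--413, 1986.

\bibitem{RocWet83}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock Deterministic and stochastic optimization problems of {B}olza type in discrete time.
\newblock {\em Stochastics}, 10(3--4):273--312, 1983.

\bibitem{RW1}
R.~T. Rockafellar and P.~R. Wolenski.
\newblock Convexity in {H}amilton-{J}acobi theory {I}: Dynamics and duality.
\newblock {\em SIAM Journal on Control and Optimization}, 39(5):1323--1350, 2000.

\bibitem{RW2}
R.~T. Rockafellar and P.~R. Wolenski.
\newblock Convexity in {H}amilton-{J}acobi theory {II}: Envelope representations.
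\newblock {\em SIAM Journal on Control and Optimization}, 39(5):1351--1372, 2000.

\bibitem{Sion}
M.~Sion.
\newblock On general minimax theorems.
\newblock {\em Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{Tutte}
W.~T. Tutte.
\newblock How to draw a graph.
\newblock {\em Proceedings of the London Mathematical Society}, 13:743--767, 1963.

\bibitem{Yan}
M.~Yannakakis.
\newblock Expressing combinatorial optimization problems by linear programs.
\newblock {\em Journal of Computer and System Sciences}, 43:441--466, 1991.

\bibitem{ZGUA}
H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz.
\newblock Approximation capabilities of neural {ODE}s and invertible residual networks.
\newblock In {\em Proceedings of the 37th International Conference on Machine Learning}, 2020.

\end{thebibliography}

\end{document}
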